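# Short proofs for regularized Bayesian best response learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee and Roy showed that a weakly continuous Bayesian population game has a regularized equilibrium at every noise level. They also showed that these equilibria accumulate at Bayesian equilibria as the noise vanishes, provided the regularizer meets one of two technical conditions. We prove existence from Brouwer's finite-dimensional theorem, and approximation from a single payoff comparison that needs neither condition. We also give short proofs of their results on well-posedness of the learning dynamic and on its convergence in potential and negative semidefinite games. No proof differentiates the payoffs, the regularizer or the best response. One further assertion of theirs, that limit points locally maximize the adjusted potential, is shown to be false.

**Keywords:** Regularizer; Bayesian strategies; vanishing noise; potential games; negative semidefinite games.

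**Mathematics Subject Classification:** 91A07, 91A14, 91A22, 91A26.

## 1. Introduction

In this paper we simplify the theory of regularized Bayesian best response (RBBR) learning of Mukherjee and Roy (2025), cited below as [MR].¹ In their model, which goes back to Ely and Sandholm (2005), a population is spread over a space of types. Each type moves towards the mixed action that maximizes its payoff net of a strongly convex penalty. The state is a function of the type, so the state space is infinite dimensional.

We take the main result of [MR] to be the one announced first: regularized equilibria exist (Theorem 3.1) and approximate Bayesian equilibria (Theorem 3.2). Our complete proof of it occupies Appendices A.1–A.4. Since [MR] does not single out one theorem, we also reprove its other three, under the same numbers.

The existence proof in [MR] combines the Schauder–Tychonoff theorem, Dunford's compactness criterion, Pettis's measurability theorem and conjugate duality. We pool the types into finitely many cells, apply Brouwer's theorem and refine the cells. Brouwer's theorem is itself a special case of the result (Remark 3.1), so no weaker fixed point principle would do.

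The saving is largest for approximation. There [MR] introduces Conditions C1 and C2 and a notion of shifted strategies, argues separately under each condition, and checks the conditions for three entropies. That argument also infers pointwise convergence from weak convergence by testing against the indicator of a single type, which is valid only at atoms. We compare the regularized response with one fixed interior mixed action, and integrate over the types for which a given action is inferior. This takes a few lines and covers every regularizer.

For the dynamic, we replace the penalty of the current state by the running average of the penalties of past responses. This average is differentiable in time even when the regularizer is not. One lemma then serves both classes of games. It replaces the Gâteaux calculus, positive correlation and self-defeating externalities of [MR]. The Arzelà–Ascoli theorem replaces their use of Bocce oscillations.

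Most ingredients have precedents. Schmeidler (1973) used the weak topology for nonatomic games, and finite-dimensional approximation is the classical route to Schauder's theorem. Koutsougeras and Yannelis (1994) studied limits of approximate Bayesian equilibria. For a single type and a continuous regularizer, the approximation theorem is Lemma 1 of Hadikhanloo, Laraki, Mertikopoulos and Sorin (2022). Their Theorem 4.2 gives convergence in that setting under additional differentiability assumptions. The Lyapunov functions come from Hofbauer and Sandholm (2007), and heterogeneous potential games from Zusai (2018). Exponential decay of the gap appears for zero-sum games in Hofbauer and Sorin (2006) and Lascu, Majka and Szpruch (2023). Averaging a nonsmooth penalty and applying Jensen's inequality is a device from the analysis of Frank–Wolfe methods; see Diakonikolas and Orecchia (2019, Section 3.6). Our contribution is to show that these elementary tools suffice for the heterogeneous model.

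Section 2 fixes the model and Section 3 states the main result. Sections 4–6 treat the dynamic. All proofs are in the Appendix, and none uses a result of [MR].

¹ Numbering and comparisons refer to arXiv:2111.13687, in the version dated February 7, 2023. We have not compared it with the journal text.

## 2. Preliminaries

### 2.1 Basic notation

Write $\Delta$ for the probability simplex in $\mathbb R^n$, $\Delta^\circ$ for its relative interior, and $|\cdot|$ for the Euclidean norm. The type space $\Omega$ is a separable metric space with a Borel probability measure $\xi$. Functions that agree almost everywhere are identified. Put $\widehat\Sigma=L^1(\xi;\mathbb R^n)$, with norm $\|\sigma\|=\int|\sigma|\,d\xi$. For $u\in L^\infty(\xi;\mathbb R^n)$, put
$$(u,\sigma)=\int\langle u,\sigma\rangle\,d\xi .$$
The *weak topology* is generated by the maps $\sigma\mapsto(u,\sigma)$. Weak convergence is written $\rightharpoonup$.

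### 2.2 Model

The set of *Bayesian strategies* is $\Sigma=\{\sigma\in\widehat\Sigma:\sigma(\omega)\in\Delta\text{ a.e.}\}$. A *Bayesian population game* is a map $\mathcal G:\Sigma\times\Omega\to\mathbb R^n$ that is measurable in the type. We abbreviate $\mathcal G(\sigma,\cdot)$ to $\mathcal G(\sigma)$. A strategy $\sigma$ is a *Bayesian equilibrium* if, for each action $i$, the coordinate $\sigma^i$ vanishes a.e. on
$$N_i(\sigma)=\{\omega:\mathcal G^i(\sigma,\omega)<\max_j\mathcal G^j(\sigma,\omega)\}.$$

**Definition 2.1.** The game $\mathcal G$ is

- *weakly continuous* if $\mathcal G(\cdot,\omega)$ is weakly continuous on $\Sigma$ for a.e. $\omega$;
- *strongly Lipschitz* if, for some $\kappa>0$, $\|\mathcal G(\sigma)-\mathcal G(\tau)\|_\infty\le\kappa\|\sigma-\tau\|$ for all $\sigma,\tau\in\Sigma$;
- *bounded* if, for some $c$, $\|\mathcal G(\sigma)\|_\infty\le c$ for all $\sigma\in\Sigma$.

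## 3. Regularization of Bayesian best response

**Definition 3.1.** A *regularizer* is a lower semicontinuous function $v:\Delta\to\mathbb R\cup\{\infty\}$, finite on $\Delta^\circ$, such that for some $\gamma>0$,
$$v((1-a)x+ay)\le(1-a)v(x)+av(y)-\tfrac\gamma2a(1-a)|x-y|^2\qquad(x,y\in\Delta,\ 0<a<1).$$

[MR] writes this inequality on $\Delta^\circ$ only, and takes the maximizer below to be unique. Those two requirements together are equivalent to Definition 3.1 (Appendix A.9).

For a noise level $\epsilon>0$ and $u\in\mathbb R^n$, put $\mu=\epsilon\gamma/2$ and
$$h_\epsilon(u)=\max_{y\in\Delta}\,\big[\langle u,y\rangle-\epsilon v(y)\big].$$

**Lemma 3.1.** *The maximum is attained at a unique point $b_\epsilon(u)$. For $y\in\Delta$ and $u,u'\in\mathbb R^n$,*
$$h_\epsilon(u)-\langle u,y\rangle+\epsilon v(y)\ge\mu|b_\epsilon(u)-y|^2,\tag{1}$$
$$h_\epsilon(u)-h_\epsilon(u')\le\langle u-u',b_\epsilon(u)\rangle,\tag{2}$$
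$$2\mu|b_\epsilon(u)-b_\epsilon(u')|^2\le\langle u-u',b_\epsilon(u)-b_\epsilon(u')\rangle.\tag{3}$$
*In particular, $h_\epsilon$ is $1$-Lipschitz and $b_\epsilon$ is $1/(\epsilon\gamma)$-Lipschitz.*

**Proof:** See Appendix A.1.

The *regularized Bayesian best response* is
$$\beta_\epsilon[\sigma](\omega)=b_\epsilon(\mathcal G(\sigma,\omega)).$$
It is measurable in $\omega$ because $b_\epsilon$ is continuous, so $\beta_\epsilon$ maps $\Sigma$ into $\Sigma$. Its fixed points are the *regularized Bayesian equilibria*.

**Lemma 3.2.** *The weak topology on $\Sigma$ is metrizable, and every sequence in $\Sigma$ has a subsequence converging weakly in $\Sigma$. If $\mathcal G$ is weakly continuous and $\sigma_m\rightharpoonup\sigma$, then $\|\beta_\epsilon[\sigma_m]-\beta_\epsilon[\sigma]\|\to0$.*

**Proof:** See Appendix A.2.

**Theorem 3.1.** *A weakly continuous game has a regularized Bayesian equilibrium for every $\epsilon>0$.*

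**Proof:** See Appendix A.3.

**Theorem 3.2.** *Let $\mathcal G$ be weakly continuous and let $v$ be any regularizer. Suppose $\epsilon_m\to0$ and $\sigma_m=\beta_{\epsilon_m}[\sigma_m]$. Then $(\sigma_m)$ has weak accumulation points, and each of them is a Bayesian equilibrium.*

**Proof:** See Appendix A.4.

Weak continuity is also the hypothesis under which [MR] proves Theorem 3.2, although their statement does not repeat it. Neither theorem requires bounded or integrable payoffs.

**Remark 3.1.** Take one type, $\epsilon=1$ and $v(x)=|x|^2/2$. Then $b_1$ is the Euclidean projection onto $\Delta$. If $\mathcal G$ is any continuous self-map of $\Delta$, then $\beta_1=\mathcal G$. Thus Theorem 3.1 contains Brouwer's theorem.

## 4. Fundamental properties of the RBBR dynamic

Fix $\epsilon>0$. The *RBBR dynamic* is
$$\dot\sigma_t=\beta_\epsilon[\sigma_t]-\sigma_t,\tag{4}$$
with the derivative taken in norm. To define it on all of $\widehat\Sigma$, we precede $\beta_\epsilon$ by the pointwise Euclidean projection onto $\Delta$. This changes nothing on $\Sigma$.

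**Theorem 4.1.** *Let $\mathcal G$ be strongly Lipschitz, and put $L=\kappa/(\epsilon\gamma)$.*

*(i) From each $\sigma_0\in\widehat\Sigma$ there is exactly one solution $(\sigma_t)_{t\ge0}$. It is $C^1$ and satisfies*
$$\sigma_t=e^{-t}\sigma_0+\int_0^te^{r-t}\beta_\epsilon[\sigma_r]\,dr.\tag{5}$$
*Every closed convex set containing $\beta_\epsilon(\Sigma)$, in particular $\Sigma$, is forward invariant.*

*(ii) Any two solutions satisfy $\|\sigma_t-\sigma'_t\|\le2e^{2Lt}\|\sigma_0-\sigma'_0\|$.*

*(iii) Along a nonconstant solution, $\dot\sigma_t$ never vanishes.*

**Proof:** See Appendix A.5.

To study convergence, define
$$V(\sigma)=\epsilon\int v(\sigma)\,d\xi,\qquad H(u)=\int h_\epsilon(u)\,d\xi .$$
The penalty $V$ is finite at every strategy with values in a compact subset of $\Delta^\circ$. This covers the sets $\Sigma^\alpha_M(\Xi)$ from which the trajectories in [MR] start.

**Lemma 4.1.** *Let $\mathcal G$ be bounded and strongly Lipschitz, and let $(\sigma_t)$ be a solution in $\Sigma$. Write $u_t=\mathcal G(\sigma_t)$ and $\rho_t=\beta_\epsilon[\sigma_t]$. Choose $\tau\in\Sigma$ with $V(\tau)<\infty$, and put*
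$$w_t=e^{-t}V(\tau)+\int_0^te^{r-t}V(\rho_r)\,dr,\qquad g_t=H(u_t)-(u_t,\sigma_t)+w_t .$$
*Then $w$ is $C^1$, $g$ is continuous, and*
$$g_t=(u_t,\dot\sigma_t)-\dot w_t\ \ge\ \mu\|\dot\sigma_t\|^2-(c+4\mu)e^{-t}\|\tau-\sigma_0\|.\tag{6}$$
*If $\tau=\sigma_0$, then also $V(\sigma_t)\le w_t$.*

**Proof:** See Appendix A.6.

## 5. Convergence in Bayesian potential games

**Definition 5.1.** The game is a *Bayesian potential game* if some Fréchet differentiable $\varphi:\widehat\Sigma\to\mathbb R$ satisfies $D\varphi[\sigma](\tau-\sigma)=(\mathcal G(\sigma),\tau-\sigma)$ for all $\sigma,\tau\in\Sigma$. Its *adjusted potential* is $\Phi=\varphi-V$.

The displayed definition of the adjusted potential in [MR] omits the factor $\epsilon$ in $V$, which their proof requires.

**Theorem 5.1.** *Let $\mathcal G$ be a bounded, strongly Lipschitz potential game, and let $(\sigma_t)$ be a solution in $\Sigma$.*

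*(i) If $V(\sigma_0)<\infty$, then $\Phi(\sigma_t)$ is nondecreasing. It is strictly increasing unless the solution is constant.*

*(ii) For any $\sigma_0$, every omega-limit point in the norm topology is a regularized Bayesian equilibrium. The omega-limit set is nonempty, compact and connected under either of the following conditions:*

- *(a) for some compact $\Xi$ with $\xi(\Xi)=1$ and some $\lambda$, every $\mathcal G(\sigma)$ is $\lambda$-Lipschitz on $\Xi$;*
- *(b) $\mathcal G$ is weakly continuous.*

**Proof:** See Appendix A.7.

[MR] assumes (a), and also that $v$ is steep, $C^1$ and decomposable. Their theorem adds that the limit points are local maximizers of $\Phi$. We omit this clause because it is false.

**Example 5.1.** Take two equally likely types $\omega\in\{1,2\}$, two actions, $\epsilon=1$ and $v(x)=\sum_ix_i\log x_i$. Let $\mathcal G(\sigma,\omega)=4\int\sigma\,d\xi$, which has potential $\varphi(\sigma)=2|\int\sigma\,d\xi|^2$. All hypotheses of [MR] hold. For small $a>0$,
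$$\sigma^1_t(\omega)=\tfrac12+(-1)^\omega ae^{-t}$$
defines a nonconstant solution converging to the uniform strategy. On the constant strategies $(p,1-p)$,
$$\Phi=2p^2+2(1-p)^2-p\log p-(1-p)\log(1-p).$$
At $p=\frac12$ the first derivative is $0$ and the second is $4$. The limit is therefore not a local maximizer.

## 6. Convergence in Bayesian negative semidefinite games

**Definition 6.1.** The game is *Bayesian negative semidefinite* if $(\mathcal G(\sigma)-\mathcal G(\tau),\sigma-\tau)\le0$ for all $\sigma,\tau\in\Sigma$.

In our notation, the Lyapunov function of [MR] is
$$\psi(\sigma)=H(\mathcal G(\sigma))-(\mathcal G(\sigma),\sigma)+V(\sigma).$$
Their Theorem 6.1 uses the semiflow and invariant set of their Section 4, which are constructed for bounded, strongly Lipschitz games. We state these two hypotheses explicitly, and drop their differentiability and compactness assumptions.

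**Theorem 6.1.** *Let $\mathcal G$ be bounded, strongly Lipschitz and negative semidefinite.*

*(i) Along a solution in $\Sigma$ with $V(\sigma_0)<\infty$, we have $0\le\psi(\sigma_t)\le e^{s-t}\psi(\sigma_s)$ for $s\le t$. The decrease is strict unless the solution is constant.*

*(ii) There is exactly one regularized Bayesian equilibrium $\sigma^\circ$, and every solution in $\Sigma$ satisfies $\|\sigma_t-\sigma^\circ\|=O(e^{-t/2})$.*

**Proof:** See Appendix A.8.

## A. Appendix

### A.1 Proof of Lemma 3.1

The function $f(y)=\langle u,y\rangle-\epsilon v(y)$ is upper semicontinuous on $\Delta$ and finite on $\Delta^\circ$. It therefore attains a finite maximum at some $x$. If $v(y)<\infty$ and $0<a<1$, then
$$f(x)\ge f((1-a)x+ay)\ge(1-a)f(x)+af(y)+\mu a(1-a)|x-y|^2 .$$
Rearrange, divide by $a$ and let $a\downarrow0$. This gives $f(x)-f(y)\ge\mu|x-y|^2$, which is trivial when $v(y)=\infty$. Uniqueness and (1) follow.

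Inequality (1) at $u'$, with $y=b_\epsilon(u)$, reads
$$h_\epsilon(u')-h_\epsilon(u)+\langle u-u',b_\epsilon(u)\rangle\ge\mu|b_\epsilon(u)-b_\epsilon(u')|^2 .$$
This implies (2). Adding the same inequality with $u$ and $u'$ exchanged gives (3). ∎

### A.2 Proof of Lemma 3.2

Fix an orthonormal basis of the separable space $L^2(\xi;\mathbb R^n)$. The set $\Sigma$ is bounded in $L^2$, and both $L^\infty$ and the span of the basis are dense in $L^2$. Hence the weak topology on $\Sigma$ is the topology of convergence of each basis coefficient, which is metrizable.

Given a sequence in $\Sigma$, choose a diagonal subsequence along which every coefficient converges. The limits are square summable by Bessel's inequality, so they define a weak limit $\sigma\in L^2$. For each Borel set $A$, the relations $\int_A\sigma^i\,d\xi\ge0$ and $\sum_i\int_A\sigma^i\,d\xi=\xi(A)$ pass to the limit. Thus $\sigma\in\Sigma$.

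Finally, if $\mathcal G$ is weakly continuous and $\sigma_m\rightharpoonup\sigma$, then $b_\epsilon(\mathcal G(\sigma_m,\omega))\to b_\epsilon(\mathcal G(\sigma,\omega))$ a.e. Bounded convergence gives convergence in norm. ∎

### A.3 Proof of Theorem 3.1

We use Brouwer's theorem: a continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point.

Enumerate a countable base of $\Omega$, and let $\mathcal A_k$ be the finite algebra generated by its first $k$ sets. The strategies that are constant on each non-null cell of $\mathcal A_k$ form a finite product of simplices. Map this product into itself by applying $\beta_\epsilon$ and then averaging over each such cell. This map is continuous by Lemma 3.2, so it has a fixed point $\sigma_k$. That is,
$$\int_A\sigma_k\,d\xi=\int_A\beta_\epsilon[\sigma_k]\,d\xi\qquad(A\in\mathcal A_k).$$
By Lemma 3.2, along a subsequence $\sigma_k\rightharpoonup\sigma\in\Sigma$ and $\beta_\epsilon[\sigma_k]\to\beta_\epsilon[\sigma]$. The algebras increase with $k$, so
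$$\int_A\sigma\,d\xi=\int_A\beta_\epsilon[\sigma]\,d\xi\qquad\Big(A\in\bigcup_k\mathcal A_k\Big).$$
This union is an algebra generating the Borel sets, and finite measures that agree on such an algebra are equal. Applying this to each coordinate gives $\sigma=\beta_\epsilon[\sigma]$. ∎

### A.4 Proof of Theorem 3.2

By Lemma 3.2, accumulation points exist and are limits of subsequences. We may therefore assume $\sigma_m\rightharpoonup\sigma$.

For a.e. $\omega$, the vectors $u_m=\mathcal G(\sigma_m,\omega)$ converge to $u=\mathcal G(\sigma,\omega)$, and $\sigma_m(\omega)=b_{\epsilon_m}(u_m)$ for all $m$. Fix such an $\omega$. Comparing $\sigma_m(\omega)$ with any $y\in\Delta^\circ$ gives
$$\langle u_m,\sigma_m(\omega)\rangle\ge\langle u_m,y\rangle-\epsilon_m\big(v(y)-\min_\Delta v\big),$$
where $\min_\Delta v$ is finite by lower semicontinuity. Let $m\to\infty$ and then take the supremum over $y$. We obtain $\liminf_m\langle u,\sigma_m(\omega)\rangle\ge\max_ju^j$, and hence
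$$\sum_i\big(\max_ju^j-u^i\big)\,\sigma_m^i(\omega)\longrightarrow0 .$$
Every term is nonnegative, so $\sigma^i_m\to0$ a.e. on $N_i(\sigma)$. This set does not depend on $m$. Weak convergence and then bounded convergence give
$$\int_{N_i(\sigma)}\sigma^i\,d\xi=\lim_m\int_{N_i(\sigma)}\sigma_m^i\,d\xi=0 .$$
Thus $\sigma$ is a Bayesian equilibrium. ∎

### A.5 Proof of Theorem 4.1

By Lemma 3.1, $\beta_\epsilon$ is $L$-Lipschitz on $\Sigma$. The same holds on $\widehat\Sigma$, since projection is nonexpansive. By variation of constants, the solutions of (4) are exactly the continuous solutions of (5). All of them are bounded and $C^1$.

We use the weighted norm of Bielecki (1956). Consider the Banach space of continuous paths $x:[0,\infty)\to\widehat\Sigma$ with $\|x\|_*=\sup_te^{-2Lt}\|x_t\|<\infty$. For $a\in\widehat\Sigma$, define on it
$$(T_ax)_t=e^{-t}a+\int_0^te^{r-t}\beta_\epsilon[x_r]\,dr .$$
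Since $L\int_0^te^{2Lr}dr\le\frac12e^{2Lt}$, we have
$$\|T_ax-T_{a'}x'\|_*\le\|a-a'\|+\tfrac12\|x-x'\|_* .$$
Thus $T_a$ is a contraction and has a unique fixed point. The same inequality, applied to two fixed points, gives (ii). The weights in (5) are nonnegative and have total mass one, which gives the invariance in (i).

For (iii), suppose $\dot\sigma_s=0$. Then $\|\dot\sigma_t\|\le(1+L)\|\sigma_t-\sigma_s\|$ for all $t$. Grönwall's inequality, applied forwards and backwards from $s$, gives $\sigma_t\equiv\sigma_s$. ∎

### A.6 Proof of Lemma 4.1

By the definition of $h_\epsilon$, we have $V(\rho_t)=(u_t,\rho_t)-H(u_t)$. Both terms on the right are finite and continuous in $t$. So $w$ is $C^1$ with $\dot w_t=V(\rho_t)-w_t$, and $g$ is continuous. Substituting $\dot\sigma_t=\rho_t-\sigma_t$ gives the equality in (6).

By (5),
$$\tau_t:=\sigma_t+e^{-t}(\tau-\sigma_0)=e^{-t}\tau+\int_0^te^{r-t}\rho_r\,dr\ \in\Sigma .$$
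The function $V$ is convex, and it is lower semicontinuous in norm by Fatou's lemma. Approximating this average by finite convex combinations therefore gives Jensen's inequality $V(\tau_t)\le w_t$. When $\tau=\sigma_0$, this is the last assertion of the lemma.

Integrate (1) with $y=\tau_t(\omega)$, and apply the Cauchy–Schwarz inequality:
$$H(u_t)-(u_t,\tau_t)+w_t\ge\mu\|\rho_t-\tau_t\|^2 .$$
Now replace $\tau_t$ by $\sigma_t$. The left side changes by at most $c\|\tau_t-\sigma_t\|$. The right side changes by at most $4\mu\|\tau_t-\sigma_t\|$, because $\Sigma$ has diameter at most $2$. This proves the inequality in (6). ∎

### A.7 Proof of Theorem 5.1

The chain rule and (6) give
$$\frac d{dt}\big(\varphi(\sigma_t)-w_t\big)=g_t .\tag{7}$$

(i) Take $\tau=\sigma_0$. Then $V(\sigma_t)\le w_t<\infty$, with equality at $t=0$. Hence
$$\Phi(\sigma_t)-\Phi(\sigma_0)\ge\int_0^tg_r\,dr\ge\mu\int_0^t\|\dot\sigma_r\|^2dr .$$
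Since $V(\sigma_s)<\infty$, the argument can be restarted at any time $s$. Strictness follows from Theorem 4.1(iii).

(ii) Take $\tau$ to be the uniform strategy. The function $\varphi$ is $c$-Lipschitz on $\Sigma$, and $w_t\ge\epsilon\min v$. So $\varphi(\sigma_t)-w_t$ is bounded above, and (6) and (7) give $\int_0^\infty\|\dot\sigma_t\|^2dt<\infty$. The function $t\mapsto\|\dot\sigma_t\|$ is $2(1+L)$-Lipschitz, so it tends to zero. By continuity of $\beta_\epsilon$, every omega-limit point is a fixed point.

Under (a), the strategies $\beta_\epsilon[\sigma]$ are all $\lambda/(\epsilon\gamma)$-Lipschitz on $\Xi$. The Arzelà–Ascoli theorem then makes $\beta_\epsilon(\Sigma)$ relatively compact in norm. Under (b), Lemma 3.2 gives the same conclusion.

In a Banach space, the closed convex hull of a relatively compact set is compact (Mazur's theorem). By Theorem 4.1(i), the trajectory stays in the closed convex hull of $\{\sigma_0\}\cup\beta_\epsilon(\Sigma)$. Its omega-limit set $\bigcap_T\overline{\{\sigma_t:t\ge T\}}$ is thus a decreasing intersection of nonempty compact connected sets, and so has these three properties. ∎

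### A.8 Proof of Theorem 6.1

Use the notation of Lemma 4.1, with any admissible $\tau$. For $t>s$, inequality (2) gives $H(u_t)-H(u_s)\le(u_t-u_s,\rho_t)$. Therefore
$$g_t-g_s\le(u_t-u_s,\dot\sigma_t)-\big[(u_s,\sigma_t-\sigma_s)-(w_t-w_s)\big].$$
Let $t\downarrow s$. By (6), the bracket equals $(t-s)g_s+o(t-s)$. By negative semidefiniteness,
$$(u_t-u_s,\dot\sigma_t)\le\Big(u_t-u_s,\ \dot\sigma_t-\frac{\sigma_t-\sigma_s}{t-s}\Big)=o(t-s),$$
since $\|u_t-u_s\|_\infty\le2\kappa(t-s)$ and the solution is $C^1$. So the continuous function $e^tg_t$ has a nonpositive upper right derivative everywhere. It is therefore nonincreasing, and
$$g_t\le e^{-t}g_0 .\tag{8}$$

(i) With $\tau=\sigma_0$, we get $\psi(\sigma_t)\le g_t\le e^{-t}\psi(\sigma_0)$. As before, we may restart at any time $s$. Integrating (1) gives $\psi(\sigma_s)\ge\mu\|\dot\sigma_s\|^2\ge0$. By Theorem 4.1(iii), this lower bound is positive along a nonconstant solution, so the decrease is strict.

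(ii) With $\tau$ the uniform strategy, (6) and (8) give $\|\dot\sigma_t\|=O(e^{-t/2})$. Hence $\sigma_t$ converges at that rate to some $\sigma^\circ\in\Sigma$, which is a fixed point by continuity of $\beta_\epsilon$. If $\sigma$ is any fixed point, integrating (3) gives
$$2\mu\int|\sigma-\sigma^\circ|^2d\xi\le\big(\mathcal G(\sigma)-\mathcal G(\sigma^\circ),\sigma-\sigma^\circ\big)\le0 .$$
So $\sigma=\sigma^\circ$. ∎

### A.9 On the definition of a regularizer

This subsection only reconciles conventions and is not used above. Lemma 3.1 shows that Definition 3.1 gives unique maximizers. Conversely, let $v$ be lower semicontinuous on $\Delta$, and finite and strongly convex on $\Delta^\circ$. Suppose the maximizer $b_\epsilon(u)$ is unique for every $u$.

Then $b_\epsilon$ is continuous, by compactness and semicontinuity. Inequality (2) needs only optimality, so $h_\epsilon$ is differentiable with gradient $b_\epsilon$. For $x\in\Delta^\circ$, the function $h_\epsilon(u)-\langle u,x\rangle$ is coercive on $\{\sum_iu^i=0\}$, because $v$ is bounded near $x$. At its minimizer, $b_\epsilon(u)=x$. Thus at every interior point $v$ has a supporting affine function on all of $\Delta$.

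It follows that $v((1-a)x+az)\le(1-a)v(x)+av(z)$ for $x\in\Delta^\circ$, $z\in\Delta$ and $0<a<1$. With lower semicontinuity, this shows that the left side tends to $v(z)$ as $a\uparrow1$. The strong convexity inequality therefore extends from $\Delta^\circ$ to $\Delta$. ∎

## References

Bielecki, A. (1956). Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci.* 4, 261–264.

Diakonikolas, J. and Orecchia, L. (2019). The approximate duality gap technique: a unified theory of first-order methods. *SIAM Journal on Optimization* 29. arXiv:1712.02485.

Ely, J. C. and Sandholm, W. H. (2005). Evolution in Bayesian games I: theory. *Games and Economic Behavior* 53, 83–109.

Hadikhanloo, S., Laraki, R., Mertikopoulos, P. and Sorin, S. (2022). Learning in nonatomic games, Part I: finite action spaces and population games. *Journal of Dynamics and Games*, doi:10.3934/jdg.2022018. Numbering as in arXiv:2107.01595.

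Hofbauer, J. and Sandholm, W. H. (2007). Evolution in games with randomly disturbed payoffs. *Journal of Economic Theory* 132, 47–69.

Hofbauer, J. and Sorin, S. (2006). Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems B* 6, 215–224.

Koutsougeras, L. C. and Yannelis, N. C. (1994). Convergence and approximation results for non-cooperative Bayesian games: learning theorems. *Economic Theory* 4, 843–857.

Lascu, R.-A., Majka, M. B. and Szpruch, Ł. (2023). Entropic mean-field min-max problems via best response flow. arXiv:2306.03033.

Mukherjee, S. and Roy, S. (2025). Regularized Bayesian best response learning in finite games. *Games and Economic Behavior*, 1–31, doi:10.1016/j.geb.2024.11.005. arXiv:2111.13687.

Schmeidler, D. (1973). Equilibrium points of nonatomic games. *Journal of Statistical Physics* 7, 295–300.

Zusai, D. (2018). Evolutionary dynamics in heterogeneous populations: a general framework for an arbitrary type distribution. arXiv:1805.04897.
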